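# On a quadratic counterexample for Proximal Point methods with constant relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Gárciga Otero, Iusem and Svaiter. For bounded positive regularization parameters and any relative error tolerance in $(0,1)$, a suitable starting point lets the inexact Proximal Point method generate unbounded iterates, and lets its hybrid versions accept nonsummable errors. The objective is one fixed diagonal convex quadratic on $\ell^2$. Güler's example, on which the original proof rests, is not needed.

**Keywords:** proximal point method, relative error, hybrid steps, trajectories of infinite length.

## 1 Introduction

The Proximal Point method goes back to Martinet [9] and Rockafellar [10]. Let $g$ be a proper, closed and convex function on a real Hilbert space $H$, and let $\{\lambda_k\}$ be a bounded sequence of positive numbers. The *exact* method passes from $x^k$ to the unique $x^{k+1}$ satisfying

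$$0\in\partial g(x^{k+1})+\lambda_k(x^{k+1}-x^k). \tag{1}$$

Thus $x^{k+1}=P_k(x^k)$, where $P_k=(I+\lambda_k^{-1}\partial g)^{-1}$ is the resolvent. If $g$ has minimizers, the iterates converge weakly to one of them, even when the resolvents are evaluated with summable errors [10].

Solodov and Svaiter [12, 13] replaced summability by a fixed relative tolerance $\sigma$, at the price of a correction, or *hybrid step*, in each iteration. We take $\sigma\in(0,1)$, since $\sigma=0$ gives back the exact method. The three schemes that concern us are as follows.

1. Start from $z^0\in H$.
2. At $z^k$, accept any pair $(\tilde z^k,\tilde v^k)$ such that
$$\tilde v^k\in\partial g(\tilde z^k),\qquad e^k:=\tilde v^k+\lambda_k(\tilde z^k-z^k),\qquad \|e^k\|\le\sigma\lambda_k\|\tilde z^k-z^k\|. \tag{2}$$
3. Update by one of the following rules, the same for all $k$:
$$z^{k+1}=\tilde z^k\qquad\text{(no hybrid step)}, \tag{3}$$
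$$z^{k+1}=z^k-\frac{\langle\tilde v^k,z^k-\tilde z^k\rangle}{\|\tilde v^k\|^2}\,\tilde v^k\qquad\text{(projection)}, \tag{4}$$
$$z^{k+1}=z^k-\lambda_k^{-1}\tilde v^k\qquad\text{(extragradient)}. \tag{5}$$

Rules (4) and (5) preserve weak convergence. Gárciga Otero, Iusem and Svaiter [4] considered two questions, for functions that have minimizers:

1.) Must the iterates stay bounded under rule (3)?

2.) Under rules (4) and (5), must the distances $\|\tilde z^k-P_k(z^k)\|$ be summable after all?

They answered both in the negative, by placing the errors along a direction in which the objective is constant. We keep this device. The difficult part of their proof is imported: it is Güler's example [5] of an exact sequence that converges weakly but not strongly. Later examples of that phenomenon [7, 1], including the recent simplification by Bauschke and Tung [3], still require the construction of a special convex cone and a careful analysis of projections onto it.

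The argument of [4], however, uses only that the exact sequence has *infinite length*. We show that a diagonal quadratic already has this property, for every bounded positive sequence $\{\lambda_k\}$ and a suitable starting point. The proof takes two elementary limits and the divergence of the harmonic series, and the theorem then follows without any outside result.

The starting point is chosen by the classical gliding hump technique, and long trajectories of this kind have several precedents. Gupta, Balakrishnan and Ramdas [6] used quadratics with widely separated eigenvalues to obtain gradient paths in $\mathbb R^d$ whose length is of order $\sqrt d$ times the initial distance to the minimizer. Theirs is the closest construction to ours. Siegel and Wojtowytsch [11, Lemma 2.6] used the continuous analogue of our quadratic to produce slow gradient flows. Infinite length also occurs for self-contracted curves in $\ell^2$ [14] and for alternating projections between subspaces [2, Example 4.1]. For the powers of a single linear operator, it is tied to the failure of $\ell^1$-maximal regularity [8]. Our contribution is the direct argument for arbitrary bounded positive parameters, and the resulting elementary proof of the theorem of [4].

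## 2 Answering both questions with a quadratic

Let $H=\ell^2$ be the space of square-summable real sequences $x=(x_0,x_1,\dots)$, with canonical basis $b_0,b_1,\dots$. Define

$$g(x)=\sum_{n=1}^\infty\frac{x_n^2}{2n}=\frac12\langle Ax,x\rangle,\qquad A=\operatorname{diag}\Big(0,1,\frac12,\frac13,\dots\Big). \tag{6}$$

The operator $A$ is bounded, self-adjoint and positive semidefinite. Hence $g$ is finite, continuous and convex, with $\partial g(x)=\{Ax\}$. Its minimizers are the multiples of $b_0$.

The following proposition takes the place of Güler's example.

**Proposition 1.** *Let $g$ be given by (6). For every bounded positive sequence $\{\lambda_k\}$ there is $z\in\ell^2$ such that the exact sequence (1) with $x^0=z$ is orthogonal to $b_0$ and satisfies*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|=\infty. \tag{7}$$

*Proof.* Solving (1) coordinate by coordinate gives $x^k_0=z_0$ and, for $n\ge1$,

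$$x^k_n=p(k,n)\,z_n,\qquad p(k,n)=\prod_{i=0}^{k-1}\frac{n\lambda_i}{1+n\lambda_i}.$$

For fixed $k$, we have $p(k,n)\to1$ as $n\to\infty$, because each of the $k$ factors tends to $1$. For fixed $n$, we have $p(k,n)\to0$ as $k\to\infty$, because each factor is at most $n\Lambda/(1+n\Lambda)<1$, where $\Lambda=\sup_i\lambda_i$.

Set $n_0=k_1=0$. For $j=1,2,\dots$, use these two limits to choose first $n_j>n_{j-1}$ and then $k_{j+1}>k_j$ so that

$$p(k_j,n_j)\ge\frac23,\qquad p(k_{j+1},n_j)\le\frac13. \tag{8}$$

Take $z=\sum_{j\ge1}b_{n_j}/j$. This point belongs to $\ell^2$ and has $z_0=0$, so every $x^k$ is orthogonal to $b_0$. By (8), coordinate $n_j$ drops by at least $1/(3j)$ between iterations $k_j$ and $k_{j+1}$. The triangle inequality now gives

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\ \ge\ \sum_{j=1}^\infty\|x^{k_{j+1}}-x^{k_j}\|\ \ge\ \sum_{j=1}^\infty\frac1{3j}=\infty.\qquad\square$$

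We can now prove Theorem 1 of [4], with an explicit space and function.

**Theorem 1.** *Let $g$ be the continuous convex function (6) on $H=\ell^2$, whose set of minimizers is nonempty. For every bounded positive sequence $\{\lambda_k\}$ there is $z\in\operatorname{dom}g=H$ such that, for every $\sigma\in(0,1)$:*

*i) The method (2), (3), started at $z$, admits a run with $\|z^k\|\to\infty$.*

*ii) Each of the hybrid methods (2), (4) and (2), (5), started at $z$, admits a run with $\sum_{k=0}^\infty\|\tilde z^k-P_k(z^k)\|=\infty$.*

*Proof.* Take $z$ and $\{x^k\}$ from Proposition 1, and put $d_k=\|x^{k+1}-x^k\|$. Suppose that the current iterate is $z^k=x^k+tb_0$ for some $t\in\mathbb R$, and consider the pair

$$\tilde z^k=x^{k+1}+(t+\sigma d_k)\,b_0,\qquad \tilde v^k=Ax^{k+1}=\lambda_k(x^k-x^{k+1}), \tag{9}$$

where the last equality is (1). Since $Ab_0=0$, we have $\tilde v^k\in\partial g(\tilde z^k)$. The residual is $e^k=\sigma\lambda_kd_kb_0$. Since $x^{k+1}-x^k$ is orthogonal to $b_0$, we have $\|\tilde z^k-z^k\|\ge d_k$, and so

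$$\|e^k\|=\sigma\lambda_kd_k\le\sigma\lambda_k\|\tilde z^k-z^k\|.$$

Thus the pair (9) satisfies (2). We use it at every iteration, starting from $z^0=x^0=z$.

For (i), rule (3) gives by induction

$$z^k=x^k+\sigma\,(d_0+\dots+d_{k-1})\,b_0.$$

Hence $\|z^k\|\ge\sigma(d_0+\dots+d_{k-1})$, which tends to infinity by (7).

For (ii), suppose that $z^k=x^k$, so that $t=0$. By (9), rule (5) gives $z^{k+1}=x^{k+1}$. As for rule (4), note that $\tilde v^k\neq0$: otherwise $x^{k+1}$ would minimize $g$ and the exact sequence would be constant from there on, contradicting (7). Moreover $\tilde v^k$ is orthogonal to $b_0$, so

$$\langle\tilde v^k,z^k-\tilde z^k\rangle=\langle\tilde v^k,\lambda_k^{-1}\tilde v^k-\sigma d_kb_0\rangle=\lambda_k^{-1}\|\tilde v^k\|^2.$$

Therefore (4) coincides with (5). By induction, both methods produce $z^k=x^k$ for all $k$. Then $P_k(z^k)=x^{k+1}$, and (7) yields

$$\sum_{k=0}^\infty\|\tilde z^k-P_k(z^k)\|=\sigma\sum_{k=0}^\infty d_k=\infty.\qquad\square$$

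**Remark:** In both items $\|e^k\|=\sigma\lambda_kd_k$. So if $\inf_k\lambda_k>0$, then $\sum_k\|e^k\|=\infty$ as well.

**Remark:** For $\lambda_k\equiv1$ the starting point can be written down. Here $p(k,n)=(1+1/n)^{-k}$, and Bernoulli's inequality gives $1-k/n\le p(k,n)\le(1+k/n)^{-1}$. Hence (8) holds with $k_j=6^j$ and $n_j=3\cdot6^j$, and one may take $z=\sum_{j\ge1}b_{3\cdot6^j}/j$.

**Remark:** Our exact sequence converges *strongly* to $0$, by dominated convergence in $\|x^k\|^2=\sum_{n\ge1}p(k,n)^2z_n^2$. So the two negative answers do not depend on any failure of strong convergence of the exact method.

**Remark:** In [4] the resolvent is printed as $(\partial g+\lambda_kI)^{-1}$, although it is used as the solution map of (1), which is our $P_k$. Item (ii) also holds with the printed formula. Indeed, in that run the $0$-th coordinate of $(A+\lambda_kI)^{-1}z^k$ vanishes, while that of $\tilde z^k$ equals $\sigma d_k$.
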